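# No combinatorial dimension for learning without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markovian learning model of Aldous and Vazirani the examples follow an unknown reversible Markov chain, and nothing is assumed about its mixing time. We ask which classes can be predicted with $o(n)$ mistakes in $n$ rounds, uniformly over stationary chains. VC dimension one suffices, but we construct a class of VC dimension two on which no learner improves on coin tossing. Nor can the VC dimension be replaced by another parameter of its kind. There is a class with $O(n^{9/10})$ mistakes which, for every $k$, has exactly the same $k$-point patterns as a class with $n/2$ mistakes. No dimension whose values are decided on boundedly many points characterizes learnability, even if it is scale-sensitive. Both the upper and the lower bounds count the times at which the sample path leaves the region controlled by its own past.

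## 1 Introduction

The question of which classes of binary functions can be learned has two classical answers. If the examples are independent and identically distributed, the mistake rate can be driven to zero, uniformly over distributions, exactly when the VC dimension is finite [10]. This dimension continues to suffice when only the instances are iid and the labels are adversarial (see [18] for recent sharp bounds). If the examples are arbitrary, the Littlestone dimension takes its place [15]. Both dimensions are found by inspecting the patterns which the class produces on finite sets.

For dependent data the usual approach is to extract nearly independent observations from the sample path ([19], and [9] for Markov chains). The resulting bounds are empty until the process has mixed. VC classes also obey a uniform law of large numbers under ergodic sampling [1], but it comes without a rate. Stationarity alone is of little help, since a directed cycle can present the examples in any order.

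In 1990 Aldous and Vazirani [2] proposed a model which needs no mixing. The examples sit on the vertices of a very large weighted graph, and the learner predicts their labels along a random walk. For a monotone sequence of hypotheses they proved that the number of mistakes in $n$ steps is of order $\sqrt n$, up to a logarithmic dependence on the stationary probability of the initial state. Reversibility can therefore stand in for independence, at least for classes resembling thresholds. This leaves open the counterpart of the two classical theorems: *does finite VC dimension suffice in this model, and if not, which dimension characterizes learnability?* We know of no published answer to either part.

We show that the VC dimension does not suffice, and that no dimension of the customary kind can replace it. Write $\mathcal M(\mathcal H,n)$ for the minimax expected number of mistakes of a class $\mathcal H$ over stationary reversible chains. We construct a class $\mathcal T$ and, for every $k$, a class $\mathcal U$, both of VC dimension two, such that for all $n$

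$$
\mathcal M(\mathcal T,n)\le 10\,n^{9/10},\qquad \mathcal M(\mathcal U,n)=\frac n2,\qquad \operatorname{Pat}_k(\mathcal T)=\operatorname{Pat}_k(\mathcal U).
$$

The first statement says that $\mathcal T$ is learnable however slowly the chain mixes. The second says that coin tossing is an optimal strategy for $\mathcal U$. The third says that the two classes have the same restrictions to $k$ points.

The method shares a theme with Maurer's work on slowly mixing processes [16]. There the loss of every hypothesis at a new point is bounded through a *gauge*, which compares that point with an earlier observation. The hypotheses then drop out of the analysis. What remains is the frequency with which the path moves away from its past, and this is a matter of recurrence rather than mixing. We borrow the language of gauges, though none of the theorems of [16], and let the gauge compare a new point with two earlier ones. We then build classes in which escapes from the past force mistakes on every learner. In these classes an escape is an increase in the diameter of a set of vertices of a graph. Such increases are rare on a tree and can be frequent on a graph of large girth, although the two graphs are locally identical.

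## 2 Notation and preliminaries

A *class* $\mathcal H$ is a nonempty set of functions $h:\mathcal X\to\{0,1\}$. Except in Section 6, a *chain* is a stationary, irreducible and reversible Markov chain $(X_s)_{s\in\mathbb Z}$ whose states are finitely many points of $\mathcal X$. Its law is invariant under time reversal. Given $X_0$, the sequences $(X_1,X_2,\dots)$ and $(X_{-1},X_{-2},\dots)$ are independent and identically distributed.

A *learner* knows $\mathcal H$, but neither the chain nor the target $f\in\mathcal H$. In round $s=0,1,\dots$ it has seen $X_0,\dots,X_s$ and $f(X_0),\dots,f(X_{s-1})$, and it guesses $f(X_s)$, possibly at random. Its computation is unrestricted. Let $M_n$ be the number of mistakes in the first $n$ rounds, and

$$
\mathcal M(\mathcal H,n)=\inf_{\text{learner}}\ \sup_{f\in\mathcal H,\ \text{chain}}\mathbb E[M_n].
$$

Coin tossing gives $\mathcal M(\mathcal H,n)\le n/2$. The class is *learnable* if $\mathcal M(\mathcal H,n)=o(n)$. A point $x$ is *positive* if $f(x)=1$.

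The *pattern* of $\mathcal H$ on $(x_1,\dots,x_k)\in\mathcal X^k$ is the set $\{(h(x_1),\dots,h(x_k)):h\in\mathcal H\}$. We write $\operatorname{Pat}_k(\mathcal H)$ for the collection of all these patterns. It determines $\operatorname{Pat}_j(\mathcal H)$ for $j\le k$.

**Definition 2.1.** A *local dimension* assigns to every class a value $D(\mathcal H)\in\{0,1,\dots,\infty\}$, in such a way that for every $j$ there is a $k$ for which $\operatorname{Pat}_k(\mathcal H)$ determines whether $D(\mathcal H)\ge j$.

The *sum* $\bigoplus_i\mathcal H_i$ is the class on the disjoint union of the domains which consists of the members of all the $\mathcal H_i$, extended by zero.

All graphs are connected and cubic, that is 3-regular, and $d$ denotes graph distance. Finite cubic graphs of arbitrarily large girth exist [8]. The infinite cubic tree is denoted $T$. Any four of its vertices satisfy the four-point condition [6]

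$$
d(a,b)+d(y,z)\le\max\{d(a,y)+d(b,z),\ d(a,z)+d(b,y)\}.\tag{1}
$$

## 3 Gauges and prediction

**Definition 3.1.** Fix $f\in\mathcal H$. For $h\in\mathcal H$ let $e_h=f\cdot(1-h)$ be the indicator of its false negatives. A *gauge of order $r$* for $(\mathcal H,f)$ is a function $g:\mathcal X^{1+r}\to[0,\infty]$ such that, for all $h\in\mathcal H$ and all points,

$$
e_h(y)\le g(y;x_1,\dots,x_r)+\max_i e_h(x_i).
$$

For $r=1$ this is the inequality defining a gauge pair in [16], with the evaluation functional as second member.

The familiar *closure rule* predicts $1$ at $X_s$ if and only if every $h\in\mathcal H$ which equals $1$ on all earlier positive examples has $h(X_s)=1$.

**Lemma 3.2.** The closure rule errs in round $s$ only if $X_s$ is positive and $g(X_s;X_{i_1},\dots,X_{i_r})>0$ for all $i_1,\dots,i_r\in\{0,\dots,s-1\}$.

*Proof.* The target equals $1$ on the earlier positive examples, so a prediction of $1$ is correct. A mistake therefore gives an $h$ with $e_h(X_s)=1$ and $e_h(X_i)=0$ for $0\le i<s$. Apply Definition 3.1. ∎

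**Example 1.** Let $\mathcal H$ have VC dimension at most one. Adding a fixed member modulo 2 to all members does not change the learning problem, so assume $0\in\mathcal H$. For positive $x,y$ write $y\preceq x$ if $h(x)=1$ implies $h(y)=1$ for all $h\in\mathcal H$, as in [3]. The labelings $00$ and $11$ occur on $(x,y)$, so one of $01$ and $10$ does not. Hence $\preceq$ is a total preorder on the positive points. Put all other points at the bottom. Then $g(y;x)=\mathbf 1\{y\succ x\}$ is a gauge of order one.

**Example 2.** Let $R\ge1$, and let $G$ be either $T$ or a finite graph of girth greater than $8R$, with vertex set $V$. Write $B(v)$ and $S(v)$ for the closed ball and the sphere of radius $R$ about $v$. For a finitely supported $\theta:V\to\mathbb F_2$ put

$$
\lambda_v(\theta)=\sum_{z\in S(v)}\theta_z\in\mathbb F_2,\qquad x_\theta(v)=\big(v,\ \theta|_{V\setminus B(v)}\big).
$$

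The domain consists of all points $x_\theta(v)$. The class $\mathcal H(G,R)$ consists of the functions

$$
h_\theta(v,\sigma)=\mathbf 1\big\{\sigma=\theta|_{V\setminus B(v)}\text{ and }\lambda_v(\theta)=1\big\}.
$$

Thus the example $x_\theta(v)$ displays the bits of $\theta$ outside a ball, and its label under $h_\theta$ is the parity of the hidden bits on the boundary of that ball. The distribution of the bits is that of replicated secret sharing [11]. Examples which disclose the labels of other examples also appear in [5].

Let $K_v$ be the space of vectors $\eta\in\mathbb F_2^V$ supported in $B(v)$ with $\lambda_v(\eta)=0$. The following lemma is proved in Section A.1.

**Lemma 3.3.** If $d(u,v)\ge\max\{d(u,w),d(v,w)\}$, then $K_u\cap K_v\subseteq K_w$.

Let the target be $h_\theta$. Every positive point has the form $x_\theta(v)$, and $h_{\theta'}$ equals $1$ there exactly when $\theta+\theta'\in K_v$. So if $u,v,w$ are the vertices of three positive points and satisfy the hypothesis of the lemma, then every hypothesis equal to $1$ on the first two points equals $1$ on the third. This remains true in any sum of classes $\mathcal H(G,R)$, because one positive point identifies the summand. It has two consequences for such sums.

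- The VC dimension is at most two. A shattered triple would be positive for some target, and its vertices could be named so as to satisfy the hypothesis of the lemma.
- There is a gauge of order two which vanishes on the triples just described and equals $1$ otherwise. Apply Lemma 3.2 to two earlier positive examples at maximal distance. It shows that *after the first positive example, the closure rule errs only when the diameter of the set of vertices of the positive examples increases.*

We can now state the main result. Let $\mathcal T$ be the sum of countably infinitely many copies of each of the classes $\mathcal H(T,R)$, $R\ge1$.

**Theorem 3.4.** The class $\mathcal T$ is countable and has VC dimension two, and the following hold.

(i) $\mathcal M(\mathcal T,n)\le10\,n^{9/10}$ for all $n$.

(ii) For every $k$ there is a countable class $\mathcal U$ of VC dimension two with $\operatorname{Pat}_k(\mathcal U)=\operatorname{Pat}_k(\mathcal T)$ and $\mathcal M(\mathcal U,n)=n/2$ for all $n$.

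(iii) There is no sequence $D_1,D_2,\dots$ of local dimensions such that a class is learnable if and only if all its $D_i$ are finite. This holds even among countable classes of VC dimension two.

**Remark 1.** The VC, threshold and eluder dimensions and the star number are local, with $k=j$. The Littlestone and dual VC dimensions are local, with $k=2^j$. Definition 2.1 allows $k$ to grow arbitrarily fast. Taking all $D_i$ equal in (iii) excludes every single local dimension.

**Remark 2.** General sequences in (iii) cover scale-sensitive dimensions. They also cover every criterion of the form $\inf_m a_m(\mathcal H)=0$, where each $a_m\ge0$ is determined by patterns of some fixed size: take $D_i=\inf\{m:a_m<1/i\}$. Worst-case Rademacher averages, sequential or not, are of this type.

**Remark 3.** The absence of a characterizing dimension is known for other learning problems, for set-theoretic reasons in [4] and for distribution learning in [12]. Here the task is binary classification with countable classes, and the obstruction is geometric.

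**Remark 4.** The obstruction has a precedent in metric geometry. Trees have Markov type 2 [17], while the linear speed of random walks prevents a uniform bound of this kind for graphs of large girth [14]. Our lower bound uses the same linear speed. Markov type does not give our upper bound, however. It compares displacement with step length, whereas we must count all increases of the diameter, however small they are relative to the steps.

The proof combines three results from the next two sections.

*Proof of Theorem 3.4.* (i) By Example 2 and Theorem 5.3, the expected number of mistakes of the closure rule is at most

$$
1+\sum_{s=1}^{n-1}8s^{-1/10}\le1+\tfrac{80}{9}\,n^{9/10}\le10\,n^{9/10}.
$$

For the other parts take integers $2\le k_1\le k_2\le\cdots$ and finite graphs $G_R$ of girth greater than $8k_R2^R$. Put

$$
\mathcal L_R=\mathcal T\oplus\bigoplus_{r<R}\mathcal H(G_r,r),\qquad \mathcal U=\mathcal T\oplus\bigoplus_{r\ge1}\mathcal H(G_r,r).
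$$

These classes are countable and have VC dimension at most two. Each $\mathcal L_R$ is learnable by the closure rule. For a target in $\mathcal T$ the bound just proved applies. Any other target has a bounded number of positive points, and each causes at most one mistake. On the other hand, Proposition 4.1 with $R=qn$ and $q\to\infty$ gives $\mathcal M(\mathcal U,n)=n/2$.

We claim that for every $R$

$$
\operatorname{Pat}_{k_R}(\mathcal U)=\operatorname{Pat}_{k_R}(\mathcal L_R).\tag{2}
$$

In a sum with infinitely many summands, the pattern on a tuple consists of the zero vector and the patterns of the summands which the tuple meets, padded with zeros. This gives the inclusion $\supseteq$. For the converse take a $k_R$-tuple in the domain of $\mathcal U$. For each $r\ge R$, use Proposition 4.2 to move its points in the summand $\mathcal H(G_r,r)$ into an otherwise unused copy of $\mathcal H(T,r)$. The new tuple lies in the domain of $\mathcal L_R$ and has the same pattern.

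(ii) Take all $k_R=\max\{k,2\}$ and use (2) with $\mathcal L_1=\mathcal T$. Theorem 5.2 shows that $\mathcal U$ cannot have VC dimension below two. The same then holds for $\mathcal T$, which has the same two-point patterns.

(iii) Suppose such a sequence exists. We choose $k_R$ and $G_R$ inductively. Once $G_1,\dots,G_{R-1}$ are chosen, $\mathcal L_R$ is defined and learnable, so $D_R(\mathcal L_R)<j_R$ for some integer $j_R$. Choose $k_R$, at least $2$ and at least its predecessors, so large that $\operatorname{Pat}_{k_R}$ determines whether $D_R\ge j_R$. Then choose $G_R$. By (2), the resulting class $\mathcal U$ has $D_R(\mathcal U)<j_R$ for every $R$. But $\mathcal U$ is not learnable. ∎

## 4 Graphs of large girth

We first show that in $\mathcal H(G,R)$ a random walk keeps meeting labels about which its past carries no information.

**Proposition 4.1.** Let $q$ be odd, $R\ge qn$, and let $G$ be finite with girth greater than $8R$. Let $(V_t)$ be simple random walk on $G$ from a uniform vertex, and let $\theta$ be uniform on $\mathbb F_2^V$ and independent of the walk. With target $h_\theta$ and examples $X_s=x_\theta(V_{qs})$, every learner satisfies

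$$
\mathbb E[M_n]\ge\frac n2\Big(1-\frac1{e^{q/18}-1}\Big).
$$

For $q=1$ it satisfies $\mathbb E[M_n]\ge n/6$.

For each fixed $\theta$ the map $v\mapsto x_\theta(v)$ is injective, so $(X_s)$ is a chain. It is irreducible because $q$ is odd. The bounds are averages over $\theta$, so every learner has a fixed target and chain for which they hold.

*Proof.* Let $\Delta_t=d(V_0,V_t)$. Call round $s<n$ a *record* if $\Delta_{qs}>\Delta_{qi}$ for all $0\le i<s$. Condition on the walk and let $s$ be a record. Continue the geodesic from $V_{qs}$ to $V_0$ without backtracking until its length is $R$, and call its endpoint $z$. By the girth assumption $d(z,V_{qs})=R$, while

$$
d(z,V_{qi})\le R-\Delta_{qs}+\Delta_{qi}<R\qquad(0\le i<s).
$$

So $z$ lies in all the balls $B(V_{qi})$ with $i\le s$, and on the sphere $S(V_{qi})$ only for $i=s$. Flipping the bit $\theta_z$ leaves $X_0,\dots,X_s$ and all earlier labels unchanged, and it flips the label of $X_s$. It also preserves the law of $\theta$. Hence the learner errs in round $s$ with conditional probability exactly $1/2$.

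Up to time $R$, the process $\Delta_t$ increases by one with conditional probability at least $2/3$, and otherwise decreases by one. Its increments can therefore be coupled to dominate iid signs of mean $1/3$. Hoeffding's inequality gives $\Pr\{\Delta_{qs}\le\Delta_{qi}\}\le e^{-q(s-i)/18}$. Summing over $i<s$, a round fails to be a record with probability at most $1/(e^{q/18}-1)$.

For $q=1$ the number of records is $1+\max_{t<n}\Delta_t$. Its mean is at least $1+(n-1)/3\ge n/3$. ∎

These chains have at least exponentially many states in $n$, so the proposition does not exclude bounds which carry the logarithm of the number of states. It does exclude, for every learner, an extension to VC dimension two of the bound in [2], which involves only the initial state. To see this, add a fixed point $*$ of another summand as a new state. From $*$ move to a uniform vertex, and from every vertex move to $*$ with probability $n^{-2}$. This chain is reversible and gives $*$ stationary probability $1/(n^2+1)$. Started at $*$, it follows the chain of the proposition for the next $n-1$ rounds with probability at least $1-1/n$.

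Next we show that small patterns do not distinguish $G$ from the tree.

**Proposition 4.2.** Let $G$ be finite with girth greater than $8k2^R$. For every tuple of at most $k$ points in the domain of $\mathcal H(G,R)$ there is a tuple in the domain of $\mathcal H(T,R)$ with the same pattern, except possibly for the zero vector.

*Proof.* Let the points be $(v_i,\sigma_i)$. The union of the balls $B(v_i)$ has fewer than $3k2^R$ vertices, so it induces a forest with degrees at most three. Embed this forest in $T$ by an injective map $\iota$ which preserves adjacency. For $j\le R$, the map $\iota$ sends the non-backtracking paths of length $j$ from $v_i$ injectively to those from $\iota v_i$. There are equally many of each, so it does so bijectively. Hence $\iota B(v_i)=B(\iota v_i)$ and $\iota S(v_i)=S(\iota v_i)$.

Extend $\iota$ arbitrarily to an injection of the whole vertex set $V$ of $G$ into $T$. Define $\sigma_i'$ on the complement of $B(\iota v_i)$ to be $\sigma_i\circ\iota^{-1}$ on $\iota V$ and zero elsewhere. If $\theta'$ vanishes outside $\iota V$, then

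$$
h_{\theta'}(\iota v_i,\sigma_i')=h_{\theta'\circ\iota}(v_i,\sigma_i)\quad\text{for all }i,
$$

and every $\theta\in\mathbb F_2^V$ arises as such a $\theta'\circ\iota$. For all other $\theta'$ the left side is zero for every $i$. ∎

## 5 Recurrence on lines and trees

For the gauge of Example 1, reversibility enters through a reflection.

**Lemma 5.1.** For every chain, every total preorder on its states and every $m\ge0$,

$$
\Pr\{X_0\succ X_i\text{ for }1\le i\le m\}\le(m+1)^{-1/2}.
$$

*Proof.* Let $p(X_0)$ be the conditional probability of the event given $X_0$. Past and future are conditionally iid, so $\mathbb E[p(X_0)^2]$ is the probability that $X_0\succ X_i$ for all $0<|i|\le m$. At most one of the times $0,\dots,m$ has the corresponding shifted property. By stationarity $\mathbb E[p(X_0)^2]\le1/(m+1)$. Apply the Cauchy–Schwarz inequality. ∎

**Theorem 5.2.** If $\mathcal H$ has VC dimension at most one, then $\mathcal M(\mathcal H,n)\le2\sqrt n$.

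*Proof.* By Example 1, Lemma 3.2 and time reversal, the closure rule errs in round $s$ with probability at most $(s+1)^{-1/2}$. ∎

This is essentially the stationary form of the monotone theorem in [2]. It shows that the dimension two in Theorem 3.4 is the smallest possible.

For a gauge of order two the reflection is not enough. A point may be new to the past and new to the future, and yet be controlled by one point from each. This happens at a typical step of the walk in Proposition 4.1. To exclude it on a tree we use two global structures, a root and a planar order.

Suppose that some states of a chain are *marked*, and that each marked state $x$ carries a vertex $v(x)$ of $T$. In the application the marked states are the positive ones. The chain may jump arbitrarily far in $T$. For an interval $I$ of times let

$$
A_I=\{v(X_i):i\in I,\ X_i\text{ marked}\}.
$$

**Theorem 5.3.** For every chain and every $s\ge1$,

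$$
\Pr\big\{A_{[0,s-1]}\ne\emptyset\text{ and }\operatorname{diam}A_{[0,s]}>\operatorname{diam}A_{[0,s-1]}\big\}\le8s^{-1/10}.
$$

The proof needs a lemma on ordered sets, established in Section A.2. For probability measures on a finite totally ordered set, let $\|\mu-\mu'\|$ be the maximal difference of their distribution functions.

**Lemma 5.4.** Let $(X,X')$ be an exchangeable pair with finitely many values. For each value $x$ let $\mu_x$ be a probability measure on a fixed finite totally ordered set. Then

$$
\mathbb E\,\|\mu_{X'}-\mu_X\|^3\le6\,\mathbb E\,\big\|\mathbb E[\mu_{X'}\mid X]-\mu_X\big\|.
$$

*Proof of Theorem 5.3.* We may assume $s\ge32$. Put $\ell=\lfloor s^{1/5}\rfloor$ and $m=s-\ell$, so that $m-\ell\ge7s/8$. By time reversal it suffices to bound the probability of

$$
E=\big\{A_{[1,s]}\ne\emptyset,\ \operatorname{diam}A_{[0,s]}>\operatorname{diam}A_{[1,s]}\big\}.
$$

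*Step 1: the deepest point is stable.* Fix a root $o$, and put $v(x)=o$ for unmarked $x$. Order the states totally, with the unmarked ones lowest and the marked ones in nondecreasing order of $d(o,v(x))$. Let $\operatorname{top}I$ be the highest state visited during $I$, and let $u_I=v(\operatorname{top}I)$.

If $\operatorname{top}[0,m]\ne\operatorname{top}[\ell,m]$, then some $X_i$ with $i<\ell$ is strictly above $X_{i+1},\dots,X_m$. Lemma 5.1 gives

$$
\delta:=\Pr\{\operatorname{top}[0,m]\ne\operatorname{top}[\ell,m]\}\le\frac{\ell}{\sqrt{m-\ell}}\le1.1\,s^{-3/10}.\tag{3}
$$

By the reversal $i\mapsto s-i$, the event $\operatorname{top}[\ell,s]\ne\operatorname{top}[\ell,m]$ also has probability $\delta$. Thus

$$
\Pr\{u_{[0,m]}\ne u_{[\ell,s]}\}\le2\delta.\tag{4}
$$

*Step 2: the deepest point detects the increase.* If $X_0$ is marked, let

$$
J^+=\{z\in T:\ d(z,v(X_0))>d(z,y)\text{ for all }y\in A_{[1,\ell]}\},
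$$

and define $J^-$ in the same way from $A_{[-\ell,-1]}$. If $X_0$ is unmarked, let both sets be empty.

Suppose that $E$ holds and $\operatorname{top}[0,m]=\operatorname{top}[\ell,m]$. Write $x=v(X_0)$, $A=A_{[1,s]}$ and $u=u_{[\ell,s]}$. Then $X_0$ is marked, $u\in A$, and no point of $A\cup\{x\}$ is farther from $o$ than $u$. Some $a\in A$ has $d(x,a)>\operatorname{diam}A$. By (1),

$$
d(x,a)+d(o,u)\le\max\{d(x,o)+d(a,u),\ d(x,u)+d(a,o)\}.
$$

The first term in the maximum is strictly smaller than the left side, so the second is at least as large as the left side. It follows that $d(x,u)\ge d(x,a)>\operatorname{diam}A$, and therefore $u\in J^+$.

For a state $\xi$ let $\mu_\xi$ be the law of $u_{[0,m]}$ given $X_0=\xi$. Given $X_0,\dots,X_\ell$, the set $J^+$ is fixed and $u_{[\ell,s]}$ has law $\mu_{X_\ell}$. Hence

$$
\Pr(E)\le\delta+\mathbb E[\mu_{X_\ell}(J^+)].\tag{5}
$$

*Step 3: replacing $X_\ell$ by $X_0$.* For vertices $y\ne x$, the set $\{z:d(z,x)>d(z,y)\}$ is the component not containing $x$ after one edge is deleted from $T$. For $y=x$ it is empty. Two components of this kind, for the same $x$, are nested or disjoint. So $J^+$ is empty, is all of $T$, or is one side of an edge.

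Order the vertices lexicographically by their paths from $o$. The descendants of a vertex, together with that vertex, form an interval. Thus $J^+$ is an interval or the complement of one. Using this order on the finitely many vertices $v(\xi)$, we get

$$
|\mu_{X_\ell}(J^+)-\mu_{X_0}(J^+)|\le2\|\mu_{X_\ell}-\mu_{X_0}\|.
$$

The pair $(X_0,X_\ell)$ is exchangeable. Given $X_0$, the measures $\mathbb E[\mu_{X_\ell}\mid X_0]$ and $\mu_{X_0}$ are the laws of $u_{[\ell,s]}$ and $u_{[0,m]}$. By (4) their expected distance is at most $2\delta$. Lemma 5.4 and Jensen's inequality yield

$$
\mathbb E[\mu_{X_\ell}(J^+)]\le\mathbb E[\mu_{X_0}(J^+)]+2(12\delta)^{1/3}.\tag{6}
$$

*Step 4: reflection.* Let $p(\xi,z)=\Pr\{z\in J^+\mid X_0=\xi\}$. The sets $J^+$ and $J^-$ are conditionally iid given $X_0$. By the Cauchy–Schwarz inequality,

$$
\big(\mathbb E[\mu_{X_0}(J^+)]\big)^2\le\mathbb E\sum_z\mu_{X_0}(\{z\})\,p(X_0,z)^2=\mathbb E[\mu_{X_0}(J^+\cap J^-)]\le\Pr\{J^+\cap J^-\ne\emptyset\}.
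$$

Call time $i$ *exposed* if the last event holds after shifting time by $i$. This means that $X_i$ is marked, and that some vertex $z$ is strictly farther from $v(X_i)$ than from $v(X_j)$ for every other marked time $j$ with $|j-i|\le\ell$.

If there are marked times in $[0,\ell]$, choose marked times $a,b\in[0,\ell]$, possibly equal, whose vertices realize $\operatorname{diam}A_{[0,\ell]}$. For every marked $i\in[0,\ell]$ and every $z$, condition (1) gives

$$
d(z,v(X_i))\le\max\{d(z,v(X_a)),\ d(z,v(X_b))\}.
$$

So only $a$ and $b$ can be exposed among the times $0,\dots,\ell$. By stationarity,

$$
\mathbb E[\mu_{X_0}(J^+)]\le\sqrt{2/(\ell+1)}\le\sqrt2\,s^{-1/10}.\tag{7}
$$

Combining (3), (5), (6) and (7),

$$
\Pr(E)\le\big(1.1+2\cdot13.2^{1/3}+\sqrt2\big)s^{-1/10}\le8s^{-1/10}.\qquad∎
$$

## 6 A single chain

In the definition of $\mathcal M$ the chain may change with $n$. One might still hope for a common rate with constants depending on the chain. For finite chains this is trivial, since it suffices to memorize the labels. On a countable state space it fails.

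**Theorem 6.1.** There is a class of VC dimension at most two on a countable domain with the following property. For every sequence $a_n=o(n)$ and every learner there are a target and a stationary, irreducible, reversible Markov chain with $\mathbb E[M_n]>a_n$ for infinitely many $n$.

*Proof.* For each $R$ take a finite graph $G_R$ of girth greater than $8R$. The hypotheses are indexed by sequences $\theta=(\theta^1,\theta^2,\dots)$, where $\theta^R$ indexes a member of $\mathcal H(G_R,R)$. The domain consists of a point $*$, where all hypotheses vanish, and of all tuples $(R,\tau^1,\dots,\tau^{R-1},x)$, where $\tau^i$ is a bit vector on $G_i$ and $x$ is in the domain of $\mathcal H(G_R,R)$. Hypothesis $\theta$ equals $1$ on such a tuple if $\tau^i=\theta^i$ for all $i<R$ and $h_{\theta^R}(x)=1$.

Consider three points which are positive for a common target. If two of them have different $R$, every hypothesis equal to $1$ at the one with larger $R$ also equals $1$ at the other. If all have the same $R$, Example 2 applies. So no triple is shattered.

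Choose $2\le R_1<R_2<\cdots$ with $a_{R_j}\le4^{-j}R_j$. Define a walk on $*$ and the vertices of the graphs $G_{R_j}$. From $*$ it moves to a uniform vertex of $G_{R_j}$ with probability $2^{-j}/R_j$, for each $j$, and otherwise stays. From a vertex of $G_{R_j}$ it moves to $*$ with probability $1/R_j$, and otherwise to a uniform neighbor. Detailed balance holds with mass $1/2$ at $*$ and mass $2^{-j-1}$ spread uniformly over $G_{R_j}$. For the target $\theta$, a vertex $v$ of $G_R$ carries the example $(R,\theta^1,\dots,\theta^{R-1},x_{\theta^R}(v))$.

Let $E_j$ be the event that the first $R_j$ states of the stationary walk lie in $G_{R_j}$. Then $\Pr(E_j)\ge2^{-j-1}/e$, and given $E_j$ these states form a simple random walk. Let

$$
\phi_j(\theta)=\mathbb E[M_{R_j}\mid E_j]/R_j\in[0,1].
$$

If the bits of $\theta$ are independent and uniform, the proof of Proposition 4.1 with $q=1$ shows that $\phi_j$ has mean at least $1/6$. By Fatou's lemma applied to $1-\phi_j$, some $\theta$ has $\phi_j(\theta)\ge1/7$ for infinitely many $j$. For these $j$ we have $\mathbb E[M_{R_j}]\ge2^{-j}R_j/40$, which exceeds $a_{R_j}$ once $j\ge6$. ∎

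## 7 Conclusion and limitations

For prediction along unknown stationary reversible chains we have shown that

- VC dimension one guarantees $O(\sqrt n)$ mistakes, while VC dimension two permits $n/2$,
- learnable and unlearnable classes can share all patterns up to any given size,
- no sequence of local dimensions characterizes learnability, and
- on countable state spaces VC dimension two guarantees no sublinear rate, even with constants depending on the chain.

The results have the following limitations.

- Parameters which must inspect sets of unbounded size to decide a single value are not excluded. We offer no characterization of that kind.
- The hard classes are built for the purpose. Their hard chains depend on the target and have at least exponentially many states.
- We do not know whether the exponent $9/10$ is optimal for $\mathcal T$.
- The upper bounds concern noise-free labels.

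## A Remaining proofs

### A.1 Proof of Lemma 3.3

Every $\eta\in K_u\cap K_v$ is supported in $C=B(u)\cap B(v)$, so we may assume $C\ne\emptyset$. Then $d(u,v)\le2R$, and $v$, $w$ and $C$ lie within distance $2R$ of $u$. Since the girth exceeds $8R$, the ball of radius $2R$ about $u$ is a tree whose distances agree with those of $G$. We work in this tree.

Let $m$ be the median of $u,v,w$, and let $a,b,c$ be its distances to them. By hypothesis $c$ is the smallest. By symmetry in $u$ and $v$ we may assume $a\ge b\ge c$.

For $z\in C$, the path from $m$ to $z$ shares an edge with at most one of the paths from $m$ to $u$ and to $v$. Hence

$$
R\ge\max\{d(z,u),d(z,v)\}\ge b+d(z,m),\qquad d(z,w)\le c+d(z,m)\le R-(b-c).
$$

In particular $C\subseteq B(w)$ and $b\le R$. It remains to show that $\lambda_w(\eta)=0$.

If $c<b$, then $C$ misses $S(w)$ and we are done. If $c=b=0$, then $w=v$. If $c=b=R$, then $C=\{m\}$ and $m\in S(v)\cap S(w)$, so $\lambda_w(\eta)=\lambda_v(\eta)=0$.

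Now let $0<c=b<R$. The three edges at $m$ lead towards $u$, $v$ and $w$. Split the vertices of $C$ at distance $R-b$ from $m$ into sets $C_u,C_v,C_w$, according to which of these edges leads to them. All other vertices of $C$ are closer to $m$. Therefore

$$
C\cap S(v)=C_u\cup C_w,\qquad C\cap S(w)=C_u\cup C_v.
$$

If $a>b$, then $C_v$ and $C_w$ are empty, since their elements would be at distance $a+R-b>R$ from $u$. Thus $\lambda_w(\eta)=\lambda_v(\eta)=0$. If $a=b$, then also $C\cap S(u)=C_v\cup C_w$. Over $\mathbb F_2$ this gives $\lambda_w(\eta)=\lambda_u(\eta)+\lambda_v(\eta)=0$. ∎

### A.2 Proof of Lemma 5.4

The identity below is a form of Lehmann's expression for the Cramér–von Mises distance through rank probabilities [13]. Combining it with reversibility was suggested by the symmetry between a map and its inverse used in [7].

Spread the $i$-th atom of each measure uniformly over $[i-1,i]$. This operation is linear, preserves $\|\cdot\|$, and makes all distribution functions continuous. For two such functions put

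$$
\Lambda(F,G)=\int(F-G)F\,dF=\frac13-\int FG\,dF.
$$

Integration by parts gives $\int G^2\,dF=1-2\int FG\,dG$. Therefore

$$
\int(F-G)^2\,dF=\frac43-2\int FG\,dF-2\int FG\,dG=2\Lambda(F,G)+2\Lambda(G,F).\tag{8}
$$

We also have

$$
\int(F-G)^2\,dF\ge\tfrac13\|F-G\|^3.\tag{9}
$$

Indeed, suppose $F(t)-G(t)=\gamma>0$. For $z\le t$ we have $F(z)-G(z)\ge F(z)-G(t)$. Integrating over those $z\le t$ with $F(z)\ge G(t)$ gives at least $\int_0^\gamma y^2\,dy=\gamma^3/3$. If $G(t)-F(t)=\gamma$, use instead $G(z)-F(z)\ge G(t)-F(z)$ for those $z\ge t$ with $F(z)\le G(t)$.

Now let $F$ and $G$ belong to $\mu_X$ and $\mu_{X'}$. By exchangeability, the expectation of (8) equals $4\,\mathbb E[\Lambda(F,G)]$. The functional $\Lambda$ is affine in its second argument, and $\int F\,dF=1/2$, so

$$
\mathbb E[\Lambda(F,G)]=\mathbb E\int\big(F-\mathbb E[G\mid X]\big)F\,dF\le\tfrac12\,\mathbb E\,\big\|F-\mathbb E[G\mid X]\big\|.
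$$

Together with (9) this proves the lemma. ∎
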